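\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tO}{\widetilde{O}}

\title{On the Failure of Margin Maximization in Wide ReLU Networks\\ with Standard Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once it fits the data, gradient flow on a homogeneous network converges in direction to a KKT point of the max-margin problem. Vardi, Shamir and Srebro proved that for a ReLU network with two hidden neurons, this point can fail to be a local optimum with constant probability over the initialization. One might hope that the failure disappears in wide networks, or at least costs little margin. We show that neither is the case. We construct a dataset of $O(n)$ nearly orthogonal or antipodal points in dimension $n+1$ with the following property: for every width between $n^3$ and $\exp(n^c)$, with probability at least $1-\exp(-n^c)$, gradient flow reaches zero loss, its limit direction is not a local optimum, and its margin is smaller than the optimal margin by a factor of at least $n^c/2$. Here $c>0$ is an absolute constant. The result does not need a small initialization: it covers the He and Xavier schemes and all their larger multiples. For weights initialized with random signs, it holds with no upper bound on the width.
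\end{abstract}

\section{Introduction}

Margin maximization is a leading candidate for explaining why overparameterized classifiers generalize. For homogeneous networks, Lyu and Li \cite{LL} and Ji and Telgarsky \cite{JT} proved that after gradient flow attains a small exponential or logistic loss, its direction converges to a KKT point of the max-margin problem in parameter space. This problem is non-convex, so the quality of the limit is a separate question.

Vardi, Shamir and Srebro \cite{VSS} showed that the limit need not be even locally optimal. Their main negative result for ReLU networks \cite[Theorem~3.2]{VSS} concerns two hidden neurons, one of which is initially inactive on the whole dataset. This happens with constant probability. They also observed that the loss in margin can be made arbitrarily large, but the probability of their initialization event then tends to zero. Their example relies on having few neurons, and several results suggest that width helps. Infinitely wide networks with a differentiable activation maximize the margin under convergence assumptions \cite{CB}, and polynomially wide ReLU networks with a standard initialization provably avoid some bad KKT points \cite{Tel}. The closest negative result for wide networks, due to Lyu et al.\ \cite{LLWA}, uses leaky ReLU and a sufficiently small initialization.

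In this work we ask whether a wide ReLU network, initialized in the usual way and trained for infinite time, maximizes the margin at least locally or approximately. The answer to both is negative. Our results are as follows (see also Table~\ref{tab}).

\vspace{0.2cm}
{\bf Gaussian and uniform initializations:}
\begin{itemize}
\item There is a dataset of size $2n-1$ on which, for all widths $n^3\le k\le \exp(n^c)$, gradient flow converges with probability at least $1-\exp(-n^c)$ to a KKT point that is not a local optimum.
\item On the same event, the margin is suboptimal by a factor of $n^c/2$, although three neurons suffice to achieve the larger margin. Thus, no polynomial amount of overparameterization guarantees a constant-factor approximation.
\item The same dataset works for all initialization scales above a threshold, including the standard ones.
\end{itemize}

{\bf Random-sign initialization:}
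\begin{itemize}
\item All of the above holds for every width $k\ge n^3$.
\end{itemize}

The mechanism differs from those in \cite{VSS,LLWA}. No neuron is dead, and the neurons do not collapse onto a few directions while the network is small. Instead, each neuron moves towards the vertex of a hypercube determined by its initial signs, and we prove that not even one of them ever finds the much better direction hidden in the data.

Section~\ref{sec:prelim} gives the setting and the prior results that we use. Section~\ref{sec:main} states the theorem and outlines its proof. Further related work is discussed in Appendix~\ref{app:related}, and the complete proof appears in Appendices~\ref{app:clarke} and~\ref{app:proofs}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l||l|l|l|l|}
\hline
 & Activation & Width & Initialization & Conclusion\\
\hline\hline
\cite[Thm.~3.2]{VSS} & ReLU & $2$ & Standard & Not local, constant probability\\
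\hline
\cite{LLWA} & Leaky ReLU & Large & Sufficiently small & Not global, high probability\\
\hline
Thm.~\ref{thm:main} & ReLU & $n^3$ to $\exp(n^c)$ & Standard or larger & Not local, gap $n^c/2$, w.h.p.\\
\hline
Thm.~\ref{thm:main} & ReLU & Any $k\geq n^3$ & Random signs & Not local, gap $n^c/2$, w.h.p.\\
\hline
\end{tabular}
\caption{Negative results on the limit of gradient flow in depth-$2$ networks.}
\label{tab}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean norm, and $\one(\cdot)$ for an indicator. The standard basis of $\reals^{n+1}$ is $\be_0,\dots,\be_n$, and $w[i]$ is the $i$-th coordinate of $\bw$.

\paragraph{Neural networks.} Let $\sigma(z)=\max\{0,z\}$. A depth-$2$ ReLU network of width $k$ has parameters $\btheta=(\bw_j,u_j)_{j\in[k]}$ and computes $\Phi(\btheta;\bx)=\sum_{j\in[k]}u_j\sigma(\bw_j^\top\bx)$.

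\paragraph{Initialization.} Let $\zeta$ be standard Gaussian, uniform on $[-\sqrt3,\sqrt3]$, or uniform on $\{-1,1\}$. The \emph{Gaussian}, \emph{uniform} and \emph{random-sign} initializations with scales $\nu_1,\nu_2>0$ draw all weights independently, with $w_j[i]\sim\nu_1\zeta$ and $u_j\sim\nu_2\zeta$. In input dimension $d$, the He scheme \cite{He} has $(\nu_1^2,\nu_2^2)=(\frac2d,\frac2k)$, and the Xavier scheme \cite{GB} has $(\nu_1^2,\nu_2^2)=(\frac2{k+d},\frac2{k+1})$.

\paragraph{Optimization problem and gradient flow.} Given a finite dataset $\mathcal S$ with labels in $\{-1,1\}$, let $\cl(\btheta)=\sum_{(\bx,y)\in\mathcal S}\ell(y\Phi(\btheta;\bx))$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. A trajectory of gradient flow is a locally absolutely continuous curve on $[0,\infty)$ with $\frac{d\btheta}{dt}\in-\partial^\circ\cl(\btheta)$ for almost every $t$, where $\partial^\circ$ is the Clarke subdifferential (see Appendix~\ref{app:clarke}). Trajectories need not be unique, and our results apply to all of them.

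\paragraph{Convergence to a KKT point.} The max-margin problem is
\begin{equation}\label{eq:P}
\min_\btheta \tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y\Phi(\btheta;\bx)\ge1\ \text{ for all }(\bx,y)\in\mathcal S .
\end{equation}
The normalized margin of $\btheta$ is $\min_{\mathcal S}y\Phi(\btheta;\bx)/\norm{\btheta}^2$. At a KKT point it equals $1/\norm{\btheta}^2$, so ratios of squared norms are ratios of margins.

\begin{theorem}[\cite{LL,JT}]\label{thm:kkt}
If a trajectory of gradient flow satisfies $\cl(\btheta(t_0))<\ell(0)$ for some $t_0$, then $\cl(\btheta(t))\to0$, $\norm{\btheta(t)}\to\infty$, and $\btheta(t)/\norm{\btheta(t)}\to\tilde\btheta/\norm{\tilde\btheta}$ for a KKT point $\tilde\btheta$ of Problem~\ref{eq:P}.
\end{theorem}

We also use two known tools, which we rederive in the form we need: the conservation of the difference between a neuron's squared incoming and outgoing norms \cite{DHL}, and the smoothed margin $\ell^{-1}(\cl)$ of \cite{LL}, whose normalized increase controls the rotation of $\btheta$.

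\section{Wide depth-$2$ ReLU networks}\label{sec:main}

Let $n$ be odd, let $K=n^c$, and let $R>0$. Set $\xi_1=0$ and $\xi_i=(-1)^i$ for $2\le i\le n$, so that $\sum_i\xi_i=0$. For $a=(i,\tau)$ in $A=[n]\times\{-1,1\}$ define
\[
\bx_a=R\Big(\tau\be_i+\frac{K}{\sqrt n}\,\xi_i\be_0\Big)\in\reals^{n+1}.
\]
The dataset $\mathcal S_{n,R}$ consists of the points $\bx_a$ with $a\in A_*=A\setminus\{(1,-1)\}$. As in \cite[Theorem~3.2]{VSS}, all labels are $1$.

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that the following holds for every odd $n\ge n_0$ and every $R>0$. Let $\Phi$ be a depth-$2$ ReLU network of width $n^3\le k\le e^{K}$, with a Gaussian, uniform or random-sign initialization whose scales satisfy
\begin{equation}\label{eq:scales}
\nu_1^2\ge \frac{n^{3/2}}{Rk},\qquad \nu_2\le K\nu_1 .
\end{equation}
With probability at least $1-e^{-K}$, for both losses, every trajectory of gradient flow on $\mathcal S_{n,R}$ converges to zero loss, and converges in direction to a KKT point $\tilde\btheta$ of Problem~\ref{eq:P} such that:
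\begin{enumerate}
\item $\tilde\btheta$ is not a local optimum.
\item $\norm{\tilde\btheta}^2\ge\frac K2\norm{\btheta^*}^2$, where $\btheta^*$ is a global optimum.
\end{enumerate}
For the random-sign initialization, the condition $k\le e^K$ can be dropped.
\end{theorem}

\begin{proof}[Proof idea (the complete proof is in Appendix~\ref{app:proofs})]
Two neurons pointing at $\pm\be_0$, together with one pointing at $\be_1$, achieve a margin of about $KR/(4\sqrt n)$. Neurons pointing at vertices $\sum_{i\geq1}\pm\be_i$ achieve only about $R/(4\sqrt n)$. Suppose that a neuron is active on exactly one point of almost every pair $\bx_{(i,\pm1)}$, and that the loss weights the examples almost equally. Then the forces along $\be_0$ almost cancel, and the other coordinates grow fast enough to preserve the activation pattern. The difficulty is to maintain this for all neurons and all times, since a single escaping neuron could eventually dominate. Moreover, when the initialization is large, the loss weights are very sensitive to the outputs.

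We control the weights through an energy argument. Uneven weights increase the speed of the flow, and hence the smoothed margin. But while no neuron uses $\be_0$, the margin obeys an upper bound that is already nearly attained with equal weights. In the early phase we apply this idea to the smoothed margin divided by the norm of the \emph{output layer}. At the end of that phase, the usual normalized margin is within a factor $1-n^{-0.28}$ of $R/(4\sqrt n)$. This leaves only a small budget for the integrated squared angular velocity over the entire future, and we show that the budget is too small for any neuron to escape.

Finally, since $\bx_{(1,-1)}$ is omitted, many neurons have $\tilde w_j[1]=0$. Such neurons either vanish in the limit or lie on a kink of the ReLU, and both cases give a local improvement.
\end{proof}

\begin{corollary}
There is $c'>0$ such that for every sufficiently large width $k$ there is a dataset with the following property. Under either the He or the Xavier initialization, with probability at least $1-\exp(-k^{c'})$, gradient flow converges in direction to a KKT point that is not a local optimum, and whose margin is at most $k^{-c'}$ times the optimal one.
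\end{corollary}
\begin{proof}
Take the largest odd $n$ with $n^3\le k$, and let $R=n^{3/2}$ and $c'=c/4$. Both schemes have $\nu_1^2\ge1/k$ and $\nu_2\le2\nu_1$, so Eq.~\ref{eq:scales} holds.
\end{proof}

\begin{remark}[Scale of the inputs]
For the He initialization Eq.~\ref{eq:scales} already holds with $R=1$, where all inputs have norm $1+o(1)$. There is no upper bound on $\nu_1$, so the theorem includes networks that start arbitrarily deep in the kernel regime. Any prescribed smaller scale is covered by increasing $R$.
\end{remark}

\begin{remark}[Limitations]
The exponent $c$ is small and we did not optimize it. We do not prove stability under perturbations of the dataset, or a version for discrete step sizes. For the Gaussian initialization, it remains open whether a fixed dataset can defeat all widths.
\end{remark}

\appendix

\section{Additional related work}\label{app:related}

Global margin maximization in depth-$2$ networks is known under additional assumptions. On finite datasets, Chizat and Bach \cite{CB} assume infinite width, a differentiable activation, an initialization of full support, and convergence of the normalized loss weights. Ji and Telgarsky \cite{JT} treat the squared ReLU under a covering condition, and Phuong and Lampert \cite{PL} treat orthogonally separable data. Telgarsky \cite{Tel} lower bounds the margin reached from a standard initialization in terms of a kernel margin, and obtains globally maximal margins at exponential width when the neurons are not allowed to rotate. Theorem~\ref{thm:main} shows that at polynomial width the true flow admits no guarantee within a constant factor of the global margin.

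Lyu et al.\ \cite{LLWA} showed that adding three points to a linearly separable dataset can lead a leaky-ReLU network to a linear classifier with a suboptimal margin. Boursier and Flammarion \cite{BF} showed that with the square loss, ReLU networks of any width may fail to interpolate. Both results rest on the early alignment of neurons under a small initialization, which is absent in our regime. Drabik et al.\ \cite{Dra} showed that in univariate classification suboptimal KKT points exist, and that a free skip connection removes them. Training on orthogonal or nearly orthogonal inputs was studied, for example, in \cite{KCG,Town}.

The planar dataset $\{\pm\be_1,\pm\be_2\}$ appears in the proof of \cite[Theorem~4.2]{VSS}, with a specific initialization. Our final step uses a perturbation across a kink as in that proof, and a perturbation through unused neurons as in \cite[Theorem~3.2]{VSS} and \cite{HV}.

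\section{Preliminaries on the Clarke subdifferential and the KKT conditions}\label{app:clarke}

For a locally Lipschitz function, $\partial^\circ$ at a point is the convex hull of all limits of gradients along sequences tending to that point. A feasible $\btheta$ is a KKT point of Problem~\ref{eq:P} if $\btheta\in\sum_{(\bx,y)\in\mathcal S}\lambda_{\bx}\,y\,\partial^\circ_\btheta\Phi(\btheta;\bx)$ for non-negative multipliers that vanish on the inactive constraints.

Consider $\mathcal S_{n,R}$. Let $\lambda_a=-\ell'(\Phi(\btheta;\bx_a))$ for $a\in A_*$, and set $\lambda_{(1,-1)}=0$. By Clarke's sum and chain rules, every trajectory satisfies, for almost every $t$,
\begin{equation}\label{eq:flow}
\frac{d\bw_j}{dt}=u_j\sum_{a\in A}\lambda_a g_{aj}\bx_a,\qquad
\frac{du_j}{dt}=\sum_{a\in A}\lambda_a\sigma(\bw_j^\top\bx_a),
\end{equation}
where $g_{aj}\in[0,1]$ equals $1$ if $\bw_j^\top\bx_a>0$ and $0$ if $\bw_j^\top\bx_a<0$. An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence $\frac{d}{dt}\sigma(\bw_j^\top\bx_a)=g_{aj}\frac{d}{dt}\bw_j^\top\bx_a$ almost everywhere. All statements about derivatives below are meant almost everywhere.

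\section{Proofs}\label{app:proofs}

The letter $C$ denotes absolute constants that do not depend on $c$. We write $x\lesssim y$ if $x\le K^Cy$, and $\tO(y)$ for a quantity whose absolute value is $\lesssim y$. This notation is used finitely many times. We choose $c$ so small that all hidden factors are at most $n^{0.001}$, and then take $n_0$ sufficiently large. In particular, $\log n\le K$.

We use $\avg{\cdot}$ for the average over $i\in[n]$ and $\E$ for the average over $j\in[k]$. Both are finite averages, and the only probabilistic step is Lemma~\ref{lem:init}.

\subsection{Auxiliary lemmas}

Define
\[
\omega_{ij}=\frac{w_j[i]}{\nu_1},\qquad \beta_j=\frac{Kw_j[0]}{\nu_1\sqrt n},\qquad v_j=\frac{u_j}{\nu_1\sqrt n},\qquad z_{aj}=\tau\omega_{ij}+\xi_i\beta_j\quad\text{for }a=(i,\tau).
\]
Then $\Phi(\btheta;\bx_a)=\Gamma Q_a$, where $Q_a=2\E[v_j\sigma(z_{aj})]$ and $\Gamma=R\nu_1^2k\sqrt n/2\ge n^2/2$.

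Let $\bar\lambda=\frac1{2n}\sum_a\lambda_a$ and $p_a=\lambda_a/\bar\lambda$. Writing $p_{i\pm}$ for $p_{(i,\pm1)}$, we have $\avg{p_{i+}+p_{i-}}=2$ and $p_{1-}=0$. We change time by $ds=R\sqrt n\,\bar\lambda\,dt$, and denote $d/ds$ by a prime. Eq.~\ref{eq:flow} becomes
\begin{equation}\label{eq:dyn}
\omega_{ij}'=v_j\sum_\tau\tau p_ag_{aj},\qquad
\beta_j'=K^2v_j\Big\langle\xi_i\sum_\tau p_ag_{aj}\Big\rangle,\qquad
v_j'=\Big\langle\sum_\tau p_a\sigma(z_{aj})\Big\rangle\ge0 .
\end{equation}
The time $s$ ranges over all of $[0,\infty)$. Otherwise Eq.~\ref{eq:dyn} would keep the parameters bounded, so $\bar\lambda$ would be bounded away from zero, a contradiction.

For $\Theta=(v,\omega,\beta)$ we use the Hilbert norm $\norm{\Theta}_*^2=\E[v_j^2+\avg{\omega_{ij}^2}+\beta_j^2/K^2]=\norm{\btheta}^2/(\nu_1^2nk)$. Let
\[
\rho=\tfrac12\norm{\Theta}_*^2,\quad X=(\E v_j^2)^{1/2},\quad f=\frac{\ell^{-1}(\cl)}{\Gamma},\quad m=\frac1{2n}\sum_{a}p_aQ_a,\quad \bar Q=\frac1{2n-1}\sum_{a\in A_*}Q_a .
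\]
Since labels play no further role, we put $y_{ij}=|\omega_{ij}|$ and $Y_j=\avg{y_{ij}}$. A pair $(i,j)$ is \emph{free} if $y_{ij}>|\beta_j|$. Let $B_j$ be the fraction of indices $i$ for which $(i,j)$ is not free.

\begin{lemma}\label{lem:basic}
Along every trajectory:
\begin{enumerate}
\item[(a)] $\avg{\omega_{ij}^2}+\beta_j^2/K^2-v_j^2$ and $\sigma(-\omega_{1j})$ are constant for each $j$.
\item[(b)] $\E[v_jv_j']=m$, \ $\rho'=2m$, \ $f\le\min_{a\in A_*}Q_a\le m\le\bar Q$, \ and $f'\ge\norm{\Theta'}_*^2$.
\item[(c)] Let $\hat Y_j=\avg{\sum_\tau\sigma(z_{aj})}$. Then $\hat Y_j=\avg{\max\{y_{ij},|\xi_i\beta_j|\}}\in[Y_j,\,Y_j+|\beta_j|B_j]$, and
\[
\bar Q=\tfrac{2n}{2n-1}\,\E\big[v_j\big(\hat Y_j-\sigma(-\omega_{1j})/n\big)\big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim in (a) follows from Eq.~\ref{eq:dyn} and $g_{aj}z_{aj}=\sigma(z_{aj})$. For the second, note that $\xi_1=p_{1-}=0$, so $\omega_{1j}'=0$ whenever $\omega_{1j}<0$.

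The two identities in (b) follow from Eq.~\ref{eq:dyn} and (a). We have $f\le\min Q_a$ because $\ell$ is positive and decreasing. The number $m$ is a weighted mean of $(Q_a)_{a\in A_*}$ with weights that decrease in $Q_a$. By Chebyshev's sum inequality it is at most the unweighted mean. Eq.~\ref{eq:dyn} also gives $\frac1{2n}\sum_ap_aQ_a'=\norm{\Theta'}_*^2$, and therefore
\[
f'=\frac{\sum_a\lambda_a}{-\ell'(\Gamma f)}\,\norm{\Theta'}_*^2 .
\]
Now $-\ell'=\varphi\circ\ell$, where $\varphi(x)=x$ for the exponential loss and $\varphi(x)=1-e^{-x}$ for the logistic loss. Both are subadditive, so $-\ell'(\Gamma f)=\varphi(\cl)\le\sum_a\lambda_a$.

Part (c) follows from $\sigma(x+b)+\sigma(-x+b)=\max\{|x|,|b|\}+b$ and $\avg{\xi_i}=0$.
\end{proof}

Let $\mu\in[0.79,1]$ be the expectation of $|\zeta|$, and let $\chi_{ij}$ be the sign of $\omega_{ij}(0)$. For $a=(i,\tau)\in A$ let $J_a=\{j:\tau\omega_{ij}(0)\ge1,\ v_j(0)\ge0\}$.

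\begin{lemma}\label{lem:init}
With probability at least $1-e^{-K}$, the following hold at time $0$ for all $j$, all $a=(i,\tau)\in A$, all $i'\neq i$ and all $x\ge0$:
\begin{enumerate}
\item[(I1)] $y_{ij}\le K$, \ $|\beta_j|,|v_j|\le K^2n^{-1/2}$, \ and $|Y_j-\mu|\le Kn^{-1/2}$.
\item[(I2)] $\avg{\one(y_{ij}\le x)}$ and $\E\one(y_{ij}\le x)$ are at most $x+Kn^{-1/2}$.
\item[(I3)] $Q_a$, $\E v_j$ and $\E[v_j\one(\tau\omega_{ij}>x)]$ are $\tO(n^{-2})$.
\item[(I4)] $2\E\sigma(\tau\omega_{ij})\ge\mu-n^{-1/2}$, \ $|J_a|\ge k/20$, \ and $|\E\chi_{ij}\chi_{i'j}|\le1/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
In all three cases $\zeta$ is symmetric and $1$-sub-Gaussian, with $\Pr(|\zeta|\le x)\le x$ and $\Pr(\zeta\ge1)\ge0.15$. Each inequality in (I1) and (I4) fails with probability at most $2e^{-K^2/C}$ by sub-Gaussian concentration, using $k\ge n^3$ and $\nu_2\le K\nu_1$. The same bound holds for (I2), simultaneously for all $x$, by the DKW inequality \cite{Mas}: an empirical distribution function of $N$ independent samples has uniform error above $\delta$ with probability at most $2e^{-2N\delta^2}$.

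For (I3), condition on a first layer that satisfies (I1). Each quantity is then centered and sub-Gaussian with parameter at most $4K^2/\sqrt{nk}\le4K^2n^{-2}$. It exceeds $4K^3n^{-2}$ in absolute value with probability at most $2e^{-K^2/2}$. For each $a$, varying $x$ gives at most $k+1$ different quantities.

For $k\le e^K$, a union bound over at most $Cn^2k$ events proves the lemma. For random signs, (I1) and (I2) hold deterministically and varying $x$ gives at most two quantities, so there are only $Cn^2$ events for any $k$.
\end{proof}

From now on we fix such an initialization and any trajectory starting from it. Lemma~\ref{lem:basic}(a) and (I1) give
\begin{equation}\label{eq:bal}
\avg{y_{ij}^2}\le v_j^2+2K^2,\qquad X^2\le\rho\le X^2+K^2 .
\end{equation}
We measure the unevenness of the loss weights by
\[
\kappa_i=|p_{i+}-1|+|p_{i-}-1|,\qquad D=\avg{\kappa_i^2}^{1/2}.
\]
Since $\avg{\kappa_i}\le4$ and $\kappa_i\le2n+2$, we have $\avg{\kappa_i}\le D\le4\sqrt n$. Eq.~\ref{eq:dyn} implies
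\begin{align}
y_{ij}'&=p_{(i,\operatorname{sign}\omega_{ij})}\,v_j\ \text{ for free pairs},\qquad |y_{ij}'|\le(1+\kappa_i)|v_j|\ \text{ for all pairs},\label{eq:y}\\
|\beta_j'|&\le K^2|v_j|\min\{2,\ \avg{\kappa_i}+B_j\},\label{eq:beta}\\
|v_j'-Y_j|&\le|\beta_j|+D\,(|v_j|+|\beta_j|+2K).\label{eq:v}
\end{align}
For Eq.~\ref{eq:beta}, use $\avg{\xi_i}=0$ and note that $|\sum_\tau p_ag_{aj}-1|$ is at most $\kappa_i$ for free pairs and at most $1+\kappa_i$ otherwise. For Eq.~\ref{eq:v}, use $|v_j'-\hat Y_j|\le\avg{\kappa_i(y_{ij}+|\beta_j|)}$ and Eq.~\ref{eq:bal}.

\subsection{The early phase}

Let $s_0=n^{-1/4}$, $s_1=n^{-0.02}$ and $s_2=\frac17\log n$. Let $S$ be the largest time in $[0,s_2]$ such that
\begin{equation}\label{eq:H}
\int_0^{\min\{S,s_0\}}\!D\le n^{-1/7},\qquad
\int_{s_0}^{s}D^2\sinh r\,dr\le n^{-0.45}+n^{-0.4}(\cosh s-1)\quad\text{for all }s\in[s_0,S].
\end{equation}
Integrals from $s_0$ to an earlier time are taken to be zero. We will improve both bounds, which shows that $S=s_2$.

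Split $[s_0,S]$ into $O(\log n)$ intervals $[r,r']$ with $r'\le\min\{2r,r+1\}$. On each of them, Cauchy--Schwarz and Eq.~\ref{eq:H} give $\int D\le Cn^{-0.2}$. Hence
\begin{equation}\label{eq:intD}
\int_{s_0}^SD\lesssim n^{-0.2},\qquad\int_0^SD\lesssim n^{-1/7}.
\end{equation}
Put $S_1=\min\{S,s_1\}$. A pair is \emph{lost} if it fails to be free at some time in $[0,S]$.

\begin{lemma}\label{lem:neuron}
For every $j$:
\begin{enumerate}
\item[(a)] On $[0,S_1]$ we have $|v_j|\lesssim s+n^{-1/2}$ and $|\beta_j|+|Y_j-\mu|\lesssim s^2+n^{-1/2}$.
\item[(b)] On $[0,S]$ we have $|\beta_j|\le n^{-0.05}$ and $B_j\lesssim n^{-0.22}$. Also, the fraction of all pairs that are lost is $\lesssim n^{-0.44}$.
\item[(c)] On $[0,S]$ we have $|v_j-\mu\sinh s|+|Y_j-\mu\cosh s|\lesssim n^{-0.05}e^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Fix $s\le S_1$. Let $W=\max_{[0,s]}|v_j|$ and $N=\int_0^s(2+D)\lesssim n^{-0.02}$. On $[0,s]$, Eq.~\ref{eq:dyn} gives
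\[
\avg{|\omega_{ij}-\omega_{ij}(0)|}\le2sW,\qquad |\beta_j-\beta_j(0)|\le2K^2sW,\qquad \avg{(\omega_{ij}-\omega_{ij}(0))^2}^{1/2}\le NW .
\]
Thus $v_j'\le4K+4K^2sW+(2+D)NW$, and so $W\le K^2n^{-1/2}+4Ks+(4K^2s^2+N^2)W$. The last coefficient is below $1/2$. This bounds $W$, and the first two displayed inequalities give the rest of (a).

Integrating Eq.~\ref{eq:v} now gives $|v_j-\mu s|\lesssim s^3+n^{-1/7}$ on $[0,S_1]$. Since $v_j$ is non-decreasing, it follows that
\begin{equation}\label{eq:vpos}
v_j\ge s_1/4\quad\text{for } s_1/2\le s\le S.
\end{equation}

(b) For a sufficiently large absolute constant $C_1$, let
\[
b_i=K^{C_1}\Big(n^{-1/2}+n^{-1/2}\int_0^{S_1}\kappa_i+\int_{s_0}^{S_1}r\,(\kappa_i^2+D^2)\,dr\Big).
\]
By Eq.~\ref{eq:H}, $\avg{b_i}\lesssim n^{-0.45}+n^{-0.4}s_1^2\lesssim n^{-0.44}$. Call a pair \emph{safe} if $y_{ij}(0)>2b_i$. By (I2), the fraction of all pairs that are unsafe is $\lesssim n^{-0.44}$. For each fixed $j$, Markov's inequality and (I2) bound the fraction of unsafe pairs by
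\[
\avg{\one(b_i>n^{-0.22})}+\avg{\one(y_{ij}(0)\le2n^{-0.22})}\lesssim n^{-0.22}.
\]
It remains to bound $\beta_j$ and to show that safe pairs are never lost.

\emph{Up to time $S_1$.} We always have $v_j\ge-K^2n^{-1/2}$. Hence, by Eq.~\ref{eq:y}, $y_{ij}\ge y_{ij}(0)-b_i$ as long as the pair has remained free. By (a), $|\beta_j|\le n^{-0.03}$, so pairs with $y_{ij}(0)>b_i+n^{-0.03}$ remain free. Counting as above gives $B_j\lesssim n^{-0.03}$, and in particular $K^2B_j\le1/2$.

Now consider a free pair at a time $s\in[s_0,S_1]$, and put $x=\kappa_i+K^2D$. If $v_j\ge0$, then Eqs.~\ref{eq:y} and~\ref{eq:beta} give
\[
(y_{ij}-|\beta_j|)'\ge v_j(\tfrac12-x)\ge-\tfrac12v_jx^2\ge-K^Cs\,(\kappa_i^2+D^2).
\]
If $v_j<0$, the derivative is at least $-K^Cn^{-1/2}(1+\kappa_i)$. Before time $s_0$ we have $|\beta_j|\lesssim n^{-1/2}$ by (a). Altogether, for large enough $C_1$, we have $y_{ij}-|\beta_j|\ge y_{ij}(0)-b_i$ as long as the pair has remained free. Therefore safe pairs are free on $[0,S_1]$.

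\emph{At time $s_1$.} Suppose that $S\ge s_1$. We claim that every safe pair has $y_{ij}(s_1)>n^{-0.05}$. If $b_i>n^{-0.05}$, this follows from $y_{ij}(s_1)\ge y_{ij}(0)-b_i>b_i$. Otherwise, Cauchy--Schwarz gives $\int_{s_1/2}^{s_1}\kappa_i\le\sqrt{b_i}\le s_1/4$. Then Eqs.~\ref{eq:y} and~\ref{eq:vpos} give
\[
y_{ij}(s_1)\ge\frac{s_1}4\int_{s_1/2}^{s_1}(1-\kappa_i)\ge \frac{s_1^2}{16}>n^{-0.05}.
\]

\emph{Up to time $S$.} Fix $j$, and let $S'\in[S_1,S]$ be maximal such that $|\beta_j|\le n^{-0.05}$ on $(S_1,S']$. On this interval $v_j>0$, so $y_{ij}$ does not decrease on free pairs, and safe pairs remain free. Also, $v_j'\le(1+D)(v_j+3K)$ there, by Eqs.~\ref{eq:bal} and~\ref{eq:v}. Thus $|v_j|\lesssim e^s\le n^{1/7}$ and $B_j\lesssim n^{-0.22}$ on $[0,S']$. We use (a) up to time $s_0$, and Eqs.~\ref{eq:beta} and~\ref{eq:intD} afterwards, to get
\[
|\beta_j|\lesssim n^{-1/2}+n^{1/7}(n^{-0.2}+n^{-0.22})\lesssim n^{-0.057}\quad\text{on }[0,S'].
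\]
By continuity $S'=S$, which proves (b).

(c) By (b) and Eqs.~\ref{eq:y} and~\ref{eq:v}, both $Y_j'-v_j$ and $v_j'-Y_j$ are $\tO(n^{-0.05}+e^s(D+n^{-0.22}))$. Solving the resulting scalar equations for $Y_j+v_j$ and $Y_j-v_j$, and using (I1) and Eq.~\ref{eq:intD}, gives $Y_j\pm v_j=\mu e^{\pm s}+\tO(n^{-0.05}e^s)$.
\end{proof}

Let $a=(i,\tau)$ and $j\in J_a$. Then $v_j\ge0$ at all times and $|\beta_j|<1$ on $[0,S]$. Hence the pair $(i,j)$ stays free, and
\begin{equation}\label{eq:Ja}
y_{ij}'=p_av_j\quad\text{on }[0,S],\text{ for }j\in J_a.
\end{equation}
The next lemma handles the start of training, when the output weights may still be negative.

\begin{lemma}\label{lem:start}
We have:
\begin{enumerate}
\item[(a)] $\E[v_j^2\one(j\in J_a)]\ge\sinh^2(s)/C$ for all $a\in A$ and $n^{-2/3}\le s\le S$.
\item[(b)] $\int_0^{\min\{S,s_0\}}D\lesssim n^{-1/6}$.
\item[(c)] If $S\ge s_0$, then $f(s_0)/X(s_0)\ge\mu-\tO(n^{-1/2})$.
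\end{enumerate}
\end{lemma}
\begin{proof}
Let $V=\E v_j$ and $\eta(s)=s^2+n^{-1/2}$. Fix $s\le S_1$, and put $x=\max_j\max_{[0,s]}|\beta_j|\lesssim\eta(s)$ and $\Lambda_a=\int_0^sp_a\le2n$. Whenever $\tau\omega_{ij}>x$, we have $(\tau\omega_{ij})'=p_av_j\ge p_av_j(0)$. Consequently,
\[
\sigma(z_{aj}(s))\ge\one(\tau\omega_{ij}(0)>x)\,\big(\tau\omega_{ij}(0)-x+\Lambda_av_j(0)\big).
\]
Indeed, this is clear if $\tau\omega_{ij}$ stays above $x$. If it starts above $x$ and reaches $x$, then $v_j(0)<0$ and the right-hand side is non-positive. Averaging over $j$ and using (I3) and (I4), we obtain $2\E\sigma(z_{aj}(s))\ge\mu-\tO(\eta(s))$ for every $a$. Since $V'$ is a weighted mean of these quantities,
\begin{equation}\label{eq:V}
V'\ge\mu-\tO(\eta)\quad\text{on }[0,S_1].
\end{equation}

For both losses $f(0)\ge-2n(\Gamma^{-1}+\max_a|Q_a(0)|)\ge-\tO(1/n)$, where for the logistic loss we use $-q\le\ell(q)\le1+|q|$. By Lemmas~\ref{lem:basic} and~\ref{lem:neuron}(a), $f(s)\le\bar Q(s)\le\mu V(s)+\tO((s+n^{-1/2})\eta(s))$. Combining these bounds with $f'\ge\norm{\Theta'}_*^2$, (I3) and Eq.~\ref{eq:V} gives
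\begin{align}
I(s)&:=\int_0^s\E\big[(v_j'-\mu)^2+\avg{(\omega_{ij}')^2}\big]\notag\\
&\le f(s)-f(0)-2\mu\,(V(s)-V(0))+\mu^2s\ \lesssim\ (s+n^{-1/2})\,\eta(s).\label{eq:I}
\end{align}
Moreover, $\E(v_j(s)-v_j(0)-\mu s)^2\le sI(s)$ by Cauchy--Schwarz.

(a) For $n^{-2/3}\le s\le S_1$ we have $sI(s)\lesssim n^{-0.04}s^2$. By Markov's inequality, all but $k/40$ neurons satisfy $v_j(s)-v_j(0)\ge\mu s/2$. At least $k/40$ of them lie in $J_a$, where $v_j(0)\ge0$. For $s\ge s_1$, Lemma~\ref{lem:neuron}(c) gives $v_j\ge\frac\mu2\sinh s$ for all $j$.

(b) We have $\avg{p_{i+}^2+p_{i-}^2}\ge D^2/2$. So (a) and Eq.~\ref{eq:Ja} give $\E\avg{(\omega_{ij}')^2}\ge s^2D^2/C$ for $s\ge n^{-2/3}$. For $[r,r']\subseteq[n^{-2/3},\min\{S,s_0\}]$ with $r'\le2r$, Eq.~\ref{eq:I} therefore yields
\[
\int_r^{r'}D\le C\sqrt{I(r')/r}\lesssim\sqrt{n^{-1/2}+1/(nr)}\lesssim n^{-1/6}.
\]
Sum over $O(\log n)$ such intervals, and use $D\le4\sqrt n$ before time $n^{-2/3}$.

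(c) At time $s_0$ we have $\E(v_j-\mu s_0)^2\lesssim1/n$. Hence $V\ge\mu s_0/2$ and $X^2\le V^2+\tO(1/n)$, so that $X\le(1+\tO(n^{-1/2}))V$. On $[0,s_0]$ we have $f'\ge(V')^2\ge(\mu-\tO(n^{-1/2}))V'$. Integrating, and using the bounds on $f(0)$ and $V(0)$, proves (c).
\end{proof}

\begin{lemma}\label{lem:early}
We have $S=s_2$. Let $\epsilon=n^{-0.28}$. At time $s_2$ we have $f\ge(1-\epsilon)\rho$, and every $j$ satisfies
\[
v_j\ge n^{1/8},\qquad|\beta_j|\le1,\qquad\avg{\one(y_{ij}<v_j/2)}\lesssim n^{-0.05}.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:start}(b) strictly improves the first bound in Eq.~\ref{eq:H}, so $S>s_0$. We work on $[s_0,S]$, and put $F=f/X$ and $Z=(\E Y_j^2)^{1/2}$. By Lemmas~\ref{lem:neuron} and~\ref{lem:start},
\[
\max_j|v_j|\lesssim\sinh s,\qquad X\ge\sinh(s)/C,\qquad\max_jY_j\le2Z,\qquad f>0 .
\]
Lemmas~\ref{lem:basic} and~\ref{lem:neuron}(b) give $\bar Q=\E[v_jY_j]+\tO(n^{-0.49}\sinh s)$. Since $XX'=m$, we get
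\begin{equation}\label{eq:FZ}
F\le X'\le\bar Q/X\le Z+\tO(n^{-0.49}).
\end{equation}

We first bound $q:=\E|Y_j'-v_j|$. Pairs that are not lost satisfy $y_{ij}'=p_{(i,\chi_{ij})}v_j$. Let
\[
d_j=\avg{p_{(i,\chi_{ij})}}-1=\tfrac12\avg{\chi_{ij}(p_{i+}-p_{i-})}.
\]
By (I4), the matrix $(\E\chi_{ij}\chi_{i'j})_{i,i'}$ has operator norm at most $2$, so $\E d_j^2\le D^2/n$. By Eq.~\ref{eq:y},
\[
|Y_j'-v_j|\le|v_j|\big(|d_j|+2\avg{(1+\kappa_i)\one((i,j)\text{ is lost})}\big).
\]
Cauchy--Schwarz and Lemma~\ref{lem:neuron}(b) now give
\begin{equation}\label{eq:q}
q\lesssim(n^{-0.44}+n^{-0.22}D)\sinh s .
\end{equation}

Next, $f'\ge\E(v_j')^2+\E\avg{(y_{ij}')^2}$, and $\E(v_j')^2\ge(X')^2\ge FX'$. Therefore
\[
XF'=f'-FX'\ge\E\avg{(y_{ij}')^2}=X^2+2\E[v_j(Y_j'-v_j)]+\E\avg{(y_{ij}'-v_j)^2}.
\]
By Eq.~\ref{eq:Ja} and Lemma~\ref{lem:start}(a), the last term is at least $D^2\sinh^2(s)/C$. Hence $F'\ge X-K^Cq+K^{-C}D^2\sinh s$. On the other hand, $Z'=\E[Y_jY_j']/Z\le X+2q$. We insert Eq.~\ref{eq:q} and absorb the term linear in $D$ by the AM--GM inequality, obtaining
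\begin{equation}\label{eq:F}
F'\ge X-\tO(n^{-0.44})\sinh s,\qquad (F-Z)'\ge\big(K^{-C}D^2-\tO(n^{-0.44})\big)\sinh s .
\end{equation}
At time $s_0$ we have $F-Z\ge-\tO(n^{-1/2})$, by Lemmas~\ref{lem:neuron}(a) and~\ref{lem:start}(c). Integrating the second inequality and using Eq.~\ref{eq:FZ} gives
\[
\int_{s_0}^sD^2\sinh r\,dr\lesssim n^{-0.49}+n^{-0.44}(\cosh s-1),\qquad Z-F\lesssim n^{-0.44}e^s .
\]
The first estimate strictly improves the second bound in Eq.~\ref{eq:H}. By continuity, $S=s_2$.

The second estimate, together with Eqs.~\ref{eq:FZ} and~\ref{eq:F}, gives $(F-X)'\ge-(F-X)-\tO(n^{-0.44}e^s)$. Since $F(s_0)>X(s_0)$, it follows that $F\ge X-\tO(n^{-0.44}e^s)$. At time $s_2$, Lemma~\ref{lem:neuron}(c) shows that all $v_j$ and $Y_j$ equal $\frac\mu2n^{1/7}(1+\tO(n^{-0.05}))$. By Eq.~\ref{eq:bal},
\[
\frac f\rho\ge\frac{FX}{X^2+K^2}\ge1-\tO(n^{-2/7})\ge1-\epsilon .
\]
Finally, $\avg{(y_{ij}-v_j)^2}\le2v_j(v_j-Y_j)+2K^2\lesssim n^{-0.05}v_j^2$, and Markov's inequality gives the last claim.
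\end{proof}

\subsection{The late phase}

\begin{lemma}\label{lem:late}
For all $s\ge s_2$ we have $|\beta_j|<v_j/100$ for every $j$, and $(1-\epsilon)\rho\le f\le\bar Q\le(1+\epsilon)\rho$.
\end{lemma}
\begin{proof}
Let $T\in(s_2,\infty]$ be the first time after $s_2$ at which $|\beta_j|=v_j/100$ for some $j$. We work at times $s_2\le s\le T$, and show that $T=\infty$. Since $v_j\ge n^{1/8}$, Eqs.~\ref{eq:bal} and~\ref{eq:v} give
\begin{equation}\label{eq:late}
\avg{y_{ij}^2}\le2v_j^2,\qquad v_j'\le2(1+D)v_j .
\end{equation}

\emph{Step 1: the total rotation.} Let $\gamma=m/\rho$. Since $\rho'=2m$, the vector $\Theta'-\gamma\Theta$ is orthogonal to $\Theta$. Define non-negative $h_i,\psi_i,\psi$ by
\[
h_i^2=\E(y_{ij}-v_j)^2/\rho,\qquad\psi_i^2=\E(\omega_{ij}'-\gamma\omega_{ij})^2/\rho,\qquad\psi^2=\avg{\psi_i^2}.
\]
For $y\ge0$ and $|b|\le v/100$ we have $y^2+v^2-2v\max\{y,|b|\}\ge\frac12(y-v)^2$. Thus $\E[v_j\hat Y_j]\le\rho(1-\avg{h_i^2}/4)$, and Lemma~\ref{lem:basic}(c) gives $\bar Q/\rho\le1+1/n-\avg{h_i^2}/4$. As in \cite{LL}, using $0<f\le m$,
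\[
\Big(\frac f\rho\Big)'\ge\frac{2\gamma^2\rho+\norm{\Theta'-\gamma\Theta}_*^2}{\rho}-\frac{2fm}{\rho^2}\ge\psi^2 .
\]
Together with Lemma~\ref{lem:early}, this gives
\begin{equation}\label{eq:budget}
1-\epsilon\le\frac f\rho\le\gamma\le\frac{\bar Q}\rho\le1+\epsilon,\qquad\avg{h_i^2}\le8\epsilon,\qquad\int_{s_2}^T\psi^2\le2\epsilon .
\end{equation}

\emph{Step 2: the loss weights.} Fix a time and $a=(i,\tau)\in A_*$. Let $\one_j=\one(\tau\omega_{ij}>|\beta_j|)$, and put
\[
H=\E[v_j^2\one_j]/\rho\le1,\qquad U=\E[v_jy_{ij}\one_j]/\rho .
\]
Since $\sigma(z_{aj})\le y_{ij}\one_j+2|\beta_j|$ and $Q_a\ge f$, we have $U\ge(1-\epsilon)/2-0.02$. So both $U$ and $\gamma U$ are at least $0.4$. By Eq.~\ref{eq:y}, $\E[(p_av_j-\gamma y_{ij})^2\one_j]\le\rho\psi_i^2$. Cauchy--Schwarz and the triangle inequality then give
\begin{equation}\label{eq:plow}
p_a\ge p_aH\ge\gamma U-\psi_i\sqrt H\ge0.4-\psi_i,\qquad |p_a-\gamma|\sqrt H\le\psi_i+\gamma h_i .
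\end{equation}
We lower bound $H$ in two ways. Cauchy--Schwarz gives $U\le\sqrt H(1+h_i)$. Also, $y_{ij}\le\sqrt{2n}\,v_j$ by Eq.~\ref{eq:late}, so $U\le\sqrt{2n}\,H$. It follows that
\[
|p_a-1|\le\epsilon+C(\psi_i+h_i)\min\{1+h_i,\ n^{1/4}\}.
\]
The omitted index $(1,-1)$ contributes $1/n$ to $\avg{\kappa_i}$ and at most $n^{-1/2}$ to $D$. Using the two terms of the minimum in turn, we get
\begin{equation}\label{eq:kappa}
\avg{\kappa_i}\le C(\psi+\sqrt\epsilon),\qquad D\le Cn^{1/4}(\psi+\sqrt\epsilon).
\end{equation}

\emph{Step 3: no neuron escapes.} Suppose that $T<\infty$. Divide $[s_2,T]$ into consecutive windows $P_0,P_1,\dots$ of length $\Delta=n^{-1/4}$, the last of which may be shorter. By Eqs.~\ref{eq:budget} and~\ref{eq:kappa},
\[
\int_{P_l}\avg{\kappa_i}\le C\sqrt{\Delta\epsilon}=C\Delta n^{-0.015},\qquad\int_{P_l}D\le Cn^{-0.015}.
\]
Hence, by Eq.~\ref{eq:late}, every $v_j$ at most doubles within a window. Call $i$ \emph{good} if $i\ne1$ and $\int_{s_2}^T\psi_i^2\le\Delta/25$. By Eq.~\ref{eq:budget}, all but a fraction $Cn^{-0.03}$ of the indices are good. For a good $i$, Eq.~\ref{eq:plow} and Cauchy--Schwarz give $\int_{P_l}p_{i\pm}\ge\Delta/5$ on every complete window.

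Fix $j$, and let $G$ be the set of good $i$ with $y_{ij}(s_2)\ge v_j(s_2)/2$. By Lemma~\ref{lem:early}, $G$ omits a fraction $\lesssim n^{-0.03}$ of the indices. Let $v^{(l)}$ be the value of $v_j$ at the start of $P_l$, and put
\[
M_l=v^{(0)}+\Delta\sum_{l'<l}v^{(l')},\qquad\delta=n^{-0.01}.
\]
Suppose that all pairs $(i,j)$ with $i\in G$ are free from time $s_2$ until a time $s\in P_l$. Then $B_j\lesssim n^{-0.03}$ during that period. By Eq.~\ref{eq:beta}, $|\beta_j|$ increases by at most $\delta\Delta v^{(l')}$ in each window $P_{l'}$ up to time $s$. Using $|\beta_j(s_2)|\le1\le\delta v^{(0)}$ and $v^{(l'+1)}\le2v^{(l')}$, we obtain $|\beta_j(s)|\le2\delta M_l$. On the other hand, Eq.~\ref{eq:y} gives, for $i\in G$,
\[
y_{ij}(s)\ge\frac{v^{(0)}}2+\frac\Delta5\sum_{l'<l}v^{(l')}\ge\frac{M_l}5 .
\]
Thus $|\beta_j(s)|\le10\delta\,y_{ij}(s)$ for all $i\in G$. In particular, there is no first time at which one of these pairs ceases to be free, and the inequality holds up to time $T$.

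Since $|G|\ge n/2$, Eq.~\ref{eq:late} provides $i\in G$ with $y_{ij}(T)\le2v_j(T)$. Therefore $|\beta_j(T)|\le20\delta v_j(T)<v_j(T)/100$. This holds for every $j$, contradicting the definition of $T$. So $T=\infty$, and Eq.~\ref{eq:budget} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the event of Lemma~\ref{lem:init}. By Lemma~\ref{lem:late}, for $s\ge s_2$ we have $\rho'=2m\ge2f\ge\rho$. Hence $\rho$ and $f$ tend to infinity, and $\cl=\ell(\Gamma f)\to0$. By Theorem~\ref{thm:kkt}, the trajectory converges in direction to a KKT point $\tilde\btheta$.

\paragraph{Proof of part 2.} For $s\ge s_2$, Lemma~\ref{lem:late} gives
\[
\frac{\min_{a\in A_*}\Phi(\btheta;\bx_a)}{\norm{\btheta}^2}=\frac{\Gamma\min_{a\in A_*}Q_a}{2\nu_1^2nk\rho}\le(1+\epsilon)\frac{R}{4\sqrt n}.
\]
The left-hand side is continuous and invariant under scaling, and $\tilde\btheta$ is feasible. Therefore $\norm{\tilde\btheta}^2\ge4\sqrt n/((1+\epsilon)R)$.

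Let $\alpha=(\sqrt n/(RK))^{1/2}$. Let $\btheta^\circ$ have the three neurons
\[
(\alpha\be_0,\ \alpha),\qquad(-\alpha\be_0,\ \alpha),\qquad(R^{-1/2}\be_1,\ R^{-1/2}),
\]
with all other neurons zero. This network outputs exactly $1$ on every example, and $\norm{\btheta^\circ}^2=(4\sqrt n/K+2)/R$. Hence $\norm{\tilde\btheta}^2\ge\frac K2\norm{\btheta^\circ}^2\ge\frac K2\norm{\btheta^*}^2$.

\paragraph{Proof of part 1.} All $v_j$ are eventually positive, and $\norm{\btheta}\to\infty$. So Lemma~\ref{lem:basic}(a) implies that $\tilde u_j=\norm{\tilde\bw_j}$ for every $j$. It also implies that $w_j[1]$ is constant for $j\in J:=J_{(1,-1)}$, and hence $\tilde w_j[1]=0$ for these $j$. By (I4), $|J|\ge3$.

Suppose first that $\tilde u_j=0$ for all $j\in J$, so these neurons are zero. For $x\in(0,1)$, multiply $\tilde\btheta$ by $\sqrt{1-x}$, and replace three neurons in $J$ by $\sqrt x$ times the three neurons of $\btheta^\circ$. The new network computes $(1-x)\Phi(\tilde\btheta;\cdot)+x\Phi(\btheta^\circ;\cdot)$, so it is feasible. Its squared norm is $(1-x)\norm{\tilde\btheta}^2+x\norm{\btheta^\circ}^2<\norm{\tilde\btheta}^2$, and it tends to $\tilde\btheta$ as $x\to0$.

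Otherwise, choose $j\in J$ with $\tilde u_j>0$. Since $\Phi(\tilde\btheta;R\be_1)\ge1$, some other neuron $l$ has $\tilde u_l>0$ and $\tilde w_l[1]>0$. For small $x>0$, increase $\tilde w_j[1]$ by $x/\tilde u_j$ and decrease $\tilde w_l[1]$ by $x/\tilde u_l$. The only example that involves coordinate $1$ is $R\be_1$, and its output does not change. The squared norm changes by
\[
-\frac{2x\,\tilde w_l[1]}{\tilde u_l}+\frac{x^2}{\tilde u_j^2}+\frac{x^2}{\tilde u_l^2},
\]
which is negative for all sufficiently small $x$. In both cases $\tilde\btheta$ is not a local optimum of Problem~\ref{eq:P}. \qed

\end{document}
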